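\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\Ksf}{\mathsf K}
\newcommand{\Nsf}{\mathsf N}
\newcommand{\Csf}{\mathsf C}
\newcommand{\Msf}{\mathsf M}
\newcommand{\Kc}{\mathsf K_{\mathsf c}}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Vc}{\mathcal V}
\newcommand{\FF}{\mathbb F}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{A Square-Root Law for Linear Coding in Distributed Linearly Separable Computation with Sparse Random Data Assignment}
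\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed linearly separable computation, a master recovers $\Kc$ linear combinations of $\Ksf$ messages from $\Nsf$ workers, each of which holds some of the underlying datasets. We study the maximum load per worker when the data assignment is given in advance, the coefficients are generic, there are no stragglers, and the messages may be split into arbitrarily many pieces. Suppose that each dataset is placed on $r\ge2$ random workers and that $\Ksf$ lies between suitable constant multiples of $\Kc\Nsf\log\Nsf$ and $\Nsf^{2-\epsilon}/r^2$, for fixed $\epsilon>0$. We prove that, with high probability, the optimal load of linear schemes over the reals or over large prime fields is $\Theta(\sqrt{\Kc}/r)$. Without splitting, the load is of order $\Kc/r$, and the cut-set bound can be as small as a constant. The result follows from two bounds that hold for every assignment: a scheme obtained by transposing coded caching, and a spectral converse that does not weaken as the number of pieces grows. Structured assignments can do better than random ones. We show that the $r$-dimensional grid needs load at most $\lceil\Kc^{1/r}\rceil$, and we find the exact worst-case total load when the assignment and the number of workers may be chosen freely.
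\end{abstract}

\section{Introduction}
When a computation is spread over many workers, collecting their results is often the bottleneck. If every dataset is stored by several workers, coding can turn this redundancy into lower communication. Gradient coding~\cite{tandon} does so for one sum of partial results. Distributed linearly separable computation~\cite{wan} asks for $\Kc$ linear combinations of $\Ksf$ messages, each computed from one dataset. A basic question is how the load of a worker must grow with $\Kc$.

\subsection{Overview of distributed linearly separable computation}
Earlier results can be grouped according to who controls the assignment.
\begin{itemize}
\item \emph{Designed assignment.} The cyclic assignment, with stragglers, is studied in~\cite{wan,wantradeoff,huang}. Namboodiri et al.~\cite{nam} optimize over all assignments with $\Msf$ datasets per worker. They achieve total load $\min\{\Ksf,\Kc\lceil\Ksf/(\Kc+\Msf-1)\rceil\}$, which over large fields is within a factor of $3$ of optimal among linear schemes that do not split the messages.
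\item \emph{Given assignment.} Jahani-Nezhad and Maddah-Ali~\cite{jahani} solve the case $\Kc=1$. Zhang et al.~\cite{zhang} pose the problem for general $\Kc$, and derive a converse and a scheme from the all-zero submatrices of the assignment matrix. Xu and Ge~\cite{xuge} express the linear capacity for a fixed task as an optimization over row spaces and block lengths, and evaluate it for several families of cyclic assignments.
\end{itemize}
Sun~\cite{sun} determines the capacity of a related symmetric model in which the workers observe generic linear functions of the data instead of subsets of it.

The two bounds of~\cite{zhang} are far apart on sparse random assignments. If each dataset has $r$ copies, the scheme needs load $\Kc/r$, the same as treating the combinations one at a time. The converse does not exclude a constant load even for polynomially large $\Kc$.

\subsection{Main contributions}
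We show that for linear schemes on these assignments the answer is $\Theta(\sqrt{\Kc}/r)$. Thus the computable dimension grows quadratically with the communication cost.
\begin{itemize}
\item {\bf Converse.} For every assignment, we bound the cost from below in terms of the spectrum of the assignment (Theorem~\ref{thm:converse}). The bound applies to linear schemes with any number of pieces, over the reals or over prime fields that are large relative to the size of the scheme.
\item {\bf Achievability.} For every assignment we construct a scheme whose cost is $O(\sqrt{\kappa\Kc}/r)$ if each dataset has at least $r\ge2$ copies and any two workers share at most $\kappa$ datasets (Theorem~\ref{thm:achievable}). The number of pieces is exponential in $\Nsf$.
\item {\bf Order optimality.} The bounds agree up to a constant factor for random, possibly heterogeneous, assignments with $\Kc\Nsf\log\Nsf\lesssim\Ksf\lesssim\Nsf^{2-\epsilon}/r^2$ (Theorem~\ref{thm:main}).
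\item {\bf Structured assignments.} On the $r$-dimensional grid the exponent $1/2$ drops to $1/r$ (Theorem~\ref{thm:grid}). For the model of~\cite{nam} with splitting allowed, we find the exact worst-case total load (Theorem~\ref{thm:complete}).
\end{itemize}

The basic step of our scheme is the transpose of coded caching~\cite{mn} with linear demands~\cite{slfr}. It indexes the pieces in the manner of~\cite{pda}, and its general form corresponds to multi-access caching~\cite{mkr}. Related tradeoffs occur in linear computation broadcast~\cite{yao} and in cache-aided computation of one linear combination~\cite{cai}. That long messages can defeat a counting bound is known in secret sharing~\cite{aa}. The converse uses the change of basis of Barthe~\cite{barthe} and Forster~\cite{forster}, in a form for subspaces that goes back to~\cite{bcct}. Such changes of basis, combined with trace inequalities, gave the rank bounds of~\cite{dvirhu,dgos}. We prove the form that we need.

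\subsection{Notation convention}
We write $[n]=\{1,\dots,n\}$ and $0^0=1$. Calligraphic letters stand for sets and subspaces, bold letters for vectors and matrices, and sans-serif letters for system parameters. The Kronecker product is $\otimes$, the conjugate transpose of $\mb B$ is $\mb B^*$, and $\mb e_i$ is the $i$-th unit vector. The relation $\mb X\preceq\mb Y$ means that $\mb Y-\mb X$ is positive semidefinite. Sums over $n\ne n'$ run over ordered pairs.

\section{System Model and Related Results}
\subsection{Problem formulation}
There are $\Ksf$ datasets and $\Nsf$ workers. Worker $n$ holds the datasets in $\Sc_n\subseteq[\Ksf]$. The set of \emph{holders} of dataset $k$ is $\Cc_k=\{n:k\in\Sc_n\}$, and we assume that
\[
r:=\min_{k\in[\Ksf]}|\Cc_k|\ge1 .
\]
Each holder of dataset $k$ can compute a message $W_k$, which is a long vector over a field $\FF$. The messages are cut into $q$ equal pieces. All operations act on the pieces symbol by symbol, so we regard $W_k$ as an element of $\FF^q$. A \emph{task} is a matrix $\mb F\in\FF^{\Kc\times\Ksf}$, where $1\le\Kc\le\Ksf$, with columns $\mb f_1,\dots,\mb f_\Ksf$. It is known to all nodes, and the master wants $\sum_k\mb f_k\otimes W_k$.

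\textit{1) Computing phase:} Worker $n$ sends $X_n=\sum_{k\in\Sc_n}\mb E_{n,k}W_k$, where $\mb E_{n,k}\in\FF^{p\times q}$.

\textit{2) Decoding phase:} The master outputs $\sum_n\mb D_nX_n$, where $\mb D_n\in\FF^{q\Kc\times p}$.

The output is always correct if and only if
\begin{equation}\label{eq:scheme}
\mb f_k\otimes\mb I_q=\sum_{n\in\Cc_k}\mb D_n\mb E_{n,k}\qquad\text{for all }k\in[\Ksf].
\end{equation}
A solution of~\eqref{eq:scheme} is a \emph{$(p,q)$ scheme} for $\mb F$, and its \emph{communication cost} is $p/q$.

{\bf Objective.} Let $\mb F$ be uniformly random over $\FF_{\mathsf a}$. We seek $\Csf^\star$, the infimum of $p/q$ over the pairs $(p,q)$ such that $\mb F$ has a $(p,q)$ scheme with probability tending to $1$ as $\mathsf a\to\infty$ through the primes. Our bounds on $\Csf^\star$ also hold for the optimal cost of almost every real task.

For $q=1$ this is the integer model of~\cite{zhang}. For $q>1$ we keep the task itself, so that all pieces share the coefficients $\mb F$, as in~\cite{wan,xuge}. The fractional model of~\cite{zhang} instead applies an unstructured $q\Kc\times q\Ksf$ matrix to the pieces.

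\subsection{Review of related results}
\begin{thm}[\cite{jahani}]\label{thm:one}
For $\Kc=1$ and any assignment, $\Csf^\star=1/r$.
\end{thm}

\begin{thm}[\cite{zhang}]\label{thm:old}
Fix a cost $\Csf$. Let $\mathcal Z$ consist of the pairs $(\Gc,\Qc)$ such that no worker in $\Gc$ holds a dataset in $\Qc$ and $|\Qc|>\Csf(\Nsf-|\Gc|)$. Cost $\Csf$ is achievable only if $\Kc\le\Csf(\Nsf-|\Gc|)$ for all $(\Gc,\Qc)\in\mathcal Z$. An integer cost $\Csf$ is achievable for $\Kc=\min\{\Csf(\Nsf-t),\Ksf\}$, where $t=\max_k|\Gc'\setminus\Cc_k|$ and $\Gc'$ is the union of the sets $\Gc$ occurring in $\mathcal Z$.
\end{thm}

The necessary condition is the cut-set bound, and it holds for every $q$. Indeed, the task has rank $\min\{\Kc,|\Qc|\}$ on the messages in $\Qc$ with high probability, and only $\Nsf-|\Gc|$ workers can report on them.

\section{Main Results}
\subsection{Converse and achievable bounds}
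For a nonempty set $\Qc\subseteq[\Ksf]$ of datasets, let
\[
d_n=|\Sc_n\cap\Qc|,\qquad d_{nn'}=|\Sc_n\cap\Sc_{n'}\cap\Qc|,\qquad r_\Qc=\frac1{|\Qc|}\sum_nd_n .
\]
Thus $r_\Qc$ is the average number of holders of a dataset in $\Qc$. Let $\lambda_\Qc$ be the least $\lambda\ge0$ such that
\begin{equation}\label{eq:lambda}
\sum_{n\ne n'}d_{nn'}x_nx_{n'}\le\frac1{|\Qc|}\Big(\sum_nd_nx_n\Big)^2+\lambda\sum_nd_nx_n^2
\qquad\text{for all }\mb x\in\mathbb R^\Nsf .
\end{equation}
This eigenvalue parameter is small when the holders of a random dataset in $\Qc$ have little positive correlation. For example, if the workers and datasets are the vertices and edges of a regular graph with normalized second eigenvalue $\lambda_2$, then $\lambda_{[\Ksf]}\le\max\{\lambda_2,0\}$.

\begin{thm}[Converse bound]\label{thm:converse}
For any assignment and any nonempty $\Qc\subseteq[\Ksf]$, let $u=\min\{\Kc,\lfloor|\Qc|/(4\Nsf)\rfloor\}$. Then, with $1/0=\infty$,
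\begin{equation}\label{eq:converse}
\Csf^\star\ge\frac1{25\,r_\Qc}\min\Big\{\sqrt u,\ \frac1{\lambda_\Qc}\Big\}.
\end{equation}
More precisely, fix $(p,q)$ with $p/q$ below the right-hand side. Then the tasks that have a $(p,q)$ scheme form an $O(1/\mathsf a)$ fraction of all tasks over the prime field $\FF_{\mathsf a}$, and a set of measure zero over $\mathbb R$.
\end{thm}

For $j\in[r]$, let $\kappa_j$ be the largest number of datasets common to $j$ distinct workers.

\begin{thm}[Achievable bound]\label{thm:achievable}
For any assignment and any $j\in[r]$, there is a pair $(p,q)$ with
\begin{equation}\label{eq:achievable}
\frac pq\le je^j\,\frac{\kappa_j^{1/j}\,\Kc^{1-1/j}}{r}
\end{equation}
such that every task, over any field with at least $r^\Nsf$ elements, has a $(p,q)$ scheme. In particular, $\Csf^\star\le15\sqrt{\kappa_2\Kc}/r$ whenever $r\ge2$.
\end{thm}

We now let the holder sets $\Cc_1,\dots,\Cc_\Ksf$ be independent copies of a random $r$-subset $\Cc$ of $[\Nsf]$. Let $\boldsymbol\xi$ be the indicator vector of $\Cc$ and let $\boldsymbol\pi$ be its mean. For $\beta\ge1$, call $\Cc$ \emph{$\beta$-spread} if
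\begin{equation}\label{eq:spread}
\frac r{\beta\Nsf}\le\pi_n\le\frac{\beta r}\Nsf,\qquad
\Pr\{n,n'\in\Cc\}\le\pi_n\pi_{n'}\ \ (n\ne n'),\qquad
\operatorname{Cov}(\boldsymbol\xi)\preceq\operatorname{diag}(\boldsymbol\pi).
\end{equation}
A uniform $r$-subset is $1$-spread. For a heterogeneous example, divide the workers into $r$ racks and pick one worker independently from each rack, with any probabilities that obey the first condition in~\eqref{eq:spread}.

\begin{thm}[Order optimality]\label{thm:main}
Let $r\ge2$, let $\Cc$ be $\beta$-spread, and let $\Ksf\le\Nsf^{2-\epsilon}/(\beta r)^2$ with $0<\epsilon\le1$. With probability at least $1-3/\Nsf$ over the assignment,
\begin{equation}\label{eq:main}
\frac1{25}\cdot\frac{\sqrt{\Kc}}r\ \le\ \Csf^\star\ \le\ \frac{26}{\sqrt\epsilon}\cdot\frac{\sqrt{\Kc}}r
\qquad\text{for all }\ 1\le\Kc\le\frac\Ksf{54\beta\Nsf\ln\Nsf}.
\end{equation}
\end{thm}

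There are explicit examples too. Suppose that every dataset has $r\ge2$ holders and every two workers share exactly one dataset, so that the assignment is a Steiner system. For $\Qc=[\Ksf]$ we have $d_n^2/\Ksf=r(\Nsf-1)/((r-1)\Nsf)\ge1$, and hence $\lambda_\Qc=0$. Therefore $1/25\le r\Csf^\star/\sqrt{\Kc}\le15$ for all $\Kc\le\Ksf/(4\Nsf)$. The same holds when the datasets are the edges of a simple $\Msf$-regular Ramanujan graph, since then $\lambda_\Qc\le2/\sqrt\Msf$ and $\Ksf/(4\Nsf)=\Msf/8$.

\subsection{Structured assignments}
The term $1/\lambda_\Qc$ cannot be removed from~\eqref{eq:converse}. In the \emph{grid assignment}, the datasets are the points of $[\Msf]^r$, and each of the $r\Msf^{r-1}$ workers holds one axis-parallel line.

\begin{thm}[Grid assignment]\label{thm:grid}
Let $\Csf$ be a positive integer. On the grid assignment, over any field, every task with $\Kc\le\Csf+\Csf^2+\dots+\Csf^r$ has a scheme of cost $\Csf$. If $\Msf>r\Csf$, then cost $\Csf$ is achievable for a random task only if $\Kc\le r\Csf(r\Csf+1)^{r-1}$.
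\end{thm}

With still more workers, the dependence on $\Kc$ becomes additive. Following~\cite{nam}, we allow unequal loads here and measure the \emph{total cost}, which is the number of symbols sent by all workers divided by the message length.

\begin{thm}[Complete assignment]\label{thm:complete}
Let $1\le\Msf\le\Ksf-\Kc+1$. If there is one worker for each $\Msf$-subset of the datasets, then every task over any field has a linear scheme of total cost
\begin{equation}\label{eq:complete}
\Kc-1+\frac{\Ksf-\Kc+1}\Msf .
\end{equation}
Over any finite field, there is a task for which no zero-error code, linear or not, has smaller total cost on any assignment with at most $\Msf$ datasets per worker.
\end{thm}

\subsection{Comparison with benchmark schemes and bounds}
Suppose that no worker holds more than half of the datasets and that $\Csf\le\Ksf/(2\Nsf)$. Then $(\{n\},[\Ksf]\setminus\Sc_n)\in\mathcal Z$ for every $n$, so $t=\Nsf-r$ and Theorem~\ref{thm:old} achieves $\Kc=r\Csf$. Within its range, Theorem~\ref{thm:main} replaces this by $\Theta((r\Csf)^2)$.

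The gain requires splitting, by the counting argument of~\cite{nam}. If $q=1$ and each dataset has $r$ holders, then a scheme has $p(\Nsf\Kc+r\Ksf)$ entries, whereas a task has $\Kc\Ksf$. Hence $p\ge\Kc/(2r)$ whenever $\Nsf\Kc\le r\Ksf$. The same count gives $p/q\ge\Kc/(2r)$ for an unstructured $q\Kc\times q\Ksf$ task whose pieces are not split further.

The cut-set bound can be loose by the same factor. Take uniform $r$-subsets with $r\ge2$ and $\Ksf\le\Nsf^{2-\epsilon}$, and let $c=\lceil4/\epsilon\rceil$. For $v\le\Nsf^{\epsilon/2}$, the probability that some $v$ workers contain the holder sets of $cv$ datasets is at most
\[
\Nsf^v\binom\Ksf{cv}\Big(\frac v\Nsf\Big)^{2cv}\le\Big(\Nsf\Big(\frac{e\Ksf v}{c\Nsf^2}\Big)^c\Big)^v\le\Nsf^{-v}.
\]
So, with high probability, Theorem~\ref{thm:old} does not exclude the constant cost $c$ for any $\Kc\le\Nsf^{\epsilon/2}$.

In particular, take $r=3$, $\Ksf=\Msf^3$, $\Nsf=3\Msf^2$ and $\Kc=\lfloor\Nsf^{1/5}\rfloor$, with $\Msf$ large. The cut-set bound on the cost is $O(1)$ for a uniformly random assignment and $\Theta(\Kc^{1/3})$ for the grid. The optimal costs are $\Theta(\Kc^{1/2})$ and $\Theta(\Kc^{1/3})$. The cut-set bound therefore ranks these two assignments in the wrong order.

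\section{Proof of Theorem~\ref{thm:achievable}: Achievable Scheme}
\subsection{General structure of the scheme}
Workers play two roles. A \emph{sender} transmits plain sums of pieces, and the master reuses each sum for many different pieces of the output. Each use introduces unwanted terms, which are removed by \emph{helpers}. A helper transmits full output vectors, but only for a $1/m$ fraction of the pieces. We state the basic step for linear maps so that it can also be applied recursively.

\begin{lem}\label{lem:step}
Let $\Ac,\Bc_1,\dots,\Bc_{j-1}$ be disjoint sets of workers, and let $\Bc=\bigcup_i\Bc_i$. Suppose that each dataset $k$ in a set $\Qc$ has designated holders $a(k)\in\Ac$ and $b_i(k)\in\Bc_i$ for $i\in[j-1]$, and that no tuple of holders is designated more than $\kappa$ times. Let $\phi_k:\FF^L\to\FF^{hL}$ be linear maps, and let $m$ be a positive integer. Then $m^{|\Bc|}$ instances of $\sum_{k\in\Qc}\phi_k(W_k)$ can be computed linearly with load $\kappa(m-1)^{j-1}$ on each worker in $\Ac$ and load $h/m$ on each worker in $\Bc$, in units of $Lm^{|\Bc|}$ symbols.
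\end{lem}

\begin{example}[$j=2$, $m=2$]
There are three helpers and any number of senders. Sender $a$ and helper $b$ share one dataset, denoted $ab$. Cut each message into eight pieces $W_{ab,v}$ with $v\in\{0,1\}^3$. One transmission of sender $a$ is
\[
X_a=W_{a1,100}+W_{a2,010}+W_{a3,001}.
\]
The piece of the output with index $100$ equals
\[
\sum_a\mb f_{a1}X_a+\sum_a(\mb f_{a2}W_{a2,100}-\mb f_{a1}W_{a2,010})+\sum_a(\mb f_{a3}W_{a3,100}-\mb f_{a1}W_{a3,001}).
\]
Helper $2$ sends the second sum and helper $3$ sends the third. The same symbols $X_a$ serve the output pieces $010$ and $001$. In the full scheme, helper $b$ transmits only for indices with $v_b=0$. Its load is $\Kc/2$, and each sender has load $1$. These loads do not depend on the number of senders or helpers.
\end{example}

\subsection{Proof of Lemma~\ref{lem:step}}
Give each dataset a tag $\tau(k)\in[\kappa]$ so that datasets with the same designated tuple have different tags. Index the instances by $v\in\{0,\dots,m-1\}^\Bc$, and denote instance $v$ of message $k$ by $W_{k,v}$. Let $v(k)=(v_{b_1(k)},\dots,v_{b_{j-1}(k)})$, and let $v[k\leftarrow z]$ be the index obtained from $v$ by overwriting these coordinates with $z$.

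{\bf Senders.} For every tag $\tau$, every index $v'$ and every $z\in[m-1]^{j-1}$, worker $a\in\Ac$ sends
\[
X(a,\tau,v',z)=\sum_{k:\ a(k)=a,\ \tau(k)=\tau,\ v'(k)=0}W_{k,\,v'[k\leftarrow z]} .
\]
Its load is $\kappa(m-1)^{j-1}$.

{\bf Helpers and decoding.} Fix an instance $v$. Call $b\in\Bc$ \emph{active} if $v_b=0$, and call $k\in\Qc$ \emph{covered} if some $b_i(k)$ is active. If $k$ is not covered, then $v(k)\in[m-1]^{j-1}$, and the master has
\[
Y_k=X\big(a(k),\tau(k),v[k\leftarrow0],v(k)\big).
\]
The term of dataset $k$ in $Y_k$ is $W_{k,v}$.

Every other term of $Y_k$ belongs to a covered dataset. To see this, let $k'\ne k$ occur in $Y_k$. It has the same sender and tag as $k$, so $b_i(k')\ne b_i(k)$ for some $i$. Since $\Bc_1,\dots,\Bc_{j-1}$ are disjoint, the coordinate $b_i(k')$ is not overwritten in $v[k\leftarrow0]$. That coordinate is zero because $k'$ occurs in the sum. Hence $b_i(k')$ is active.

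It follows that
\[
\sum_{k\in\Qc}\phi_k(W_{k,v})-\sum_{k\text{ not covered}}\phi_k(Y_k)
\]
is a linear function of the instances of the covered datasets alone. Allot each covered dataset to one of its active holders. Each active worker sends the part of this expression that belongs to its allotted datasets, which is a vector in $\FF^{hL}$. The master adds these vectors to $\sum_{k\text{ not covered}}\phi_k(Y_k)$ and obtains instance $v$ of the output. A worker in $\Bc$ is active for a $1/m$ fraction of the instances, so its load is $h/m$. \hfill$\square$

\subsection{Sharing the roles among the workers}
Fix $r$ holders of each dataset. A map $\sigma:[\Nsf]\to[r]$ \emph{serves} dataset $k$ if each of the values $1,\dots,j$ is taken exactly once on these holders. Every dataset is served by exactly $q_0=\rho r^\Nsf$ maps, where
\[
\rho=\frac{r!\,(r-j)^{r-j}}{(r-j)!\,r^r}\ge e^{-j}.
\]
The inequality holds because $i^i/i!$ grows by a factor of at most $e$ when $i$ increases by one.

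Let $m=\lceil(\Kc/\kappa_j)^{1/j}\rceil$ and $q=q_0m^\Nsf$. Using a Vandermonde matrix, choose one vector $\mb g_\sigma\in\FF^{q_0}$ for each map $\sigma$ so that any $q_0$ of them form a basis. Each message then has a unique expansion
\[
W_k=\sum_{\sigma\text{ serves }k}\mb g_\sigma\otimes U_{k,\sigma},\qquad U_{k,\sigma}\in\FF^{m^\Nsf},
\]
which all its holders can compute. The output $\sum_k\mb f_k\otimes W_k$ is a linear function of the sums
\begin{equation}\label{eq:batch}
\sum_{k\text{ served by }\sigma}\mb f_k\otimes U_{k,\sigma}.
\end{equation}

For each $\sigma$, deliver~\eqref{eq:batch} by Lemma~\ref{lem:step} with $\Ac=\sigma^{-1}(j)$, $\Bc_i=\sigma^{-1}(i)$, $\kappa=\kappa_j$, $h=\Kc$, $L=m^{\Nsf-|\Bc|}$ and $\phi_k=\mb f_k\otimes\mb I_L$. A given worker receives a given value under $r^{\Nsf-1}$ maps, and $U_{k,\sigma}$ has $1/q_0$ times the length of a message. The cost is therefore at most
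\[
\frac{r^{\Nsf-1}}{q_0}\Big(\kappa_j(m-1)^{j-1}+(j-1)\frac{\Kc}m\Big)\le\frac{e^j}r\cdot j\,\kappa_j^{1/j}\Kc^{1-1/j}.
\]
This proves Theorem~\ref{thm:achievable}. \hfill$\square$

\section{Converse Bound for Theorem~\ref{thm:converse}}
Let $\Vc_n$ be the column space of $\mb D_n$. By~\eqref{eq:scheme},
\begin{equation}\label{eq:span}
\dim\Vc_n\le p,\qquad\mb f_k\otimes\FF^q\subseteq\sum_{n\in\Cc_k}\Vc_n .
\end{equation}
We first work over $\mathbb C$. After removing a small subspace, we choose an inner product in which the $\Vc_n$ are evenly spread. If the cost is low, then~\eqref{eq:lambda} makes the spaces of the holders of a typical dataset nearly orthogonal to each other. For one particular task, they are also nearly orthogonal to $\mb f_k\otimes\mathbb C^q$, which contradicts~\eqref{eq:span}. We then pass from this task to generic ones.

\subsection{Two lemmas on subspaces}
\begin{lem}\label{lem:position}
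Let $\Vc_1,\dots,\Vc_\Nsf$ be subspaces of a finite-dimensional complex space, let $w_n\ge0$, and let $0<\theta<\theta'$. There are a subspace $\Tc$ with $\theta\dim\Tc\le\sum_nw_n\dim\Vc_n$ and an inner product on the quotient by $\Tc$ such that the orthogonal projectors $\mb P_n$ onto the images of the $\Vc_n$ satisfy $\sum_nw_n\mb P_n\preceq\theta'\mb I$.
\end{lem}

\begin{proof}
Choose $\Tc$ to maximize $\sum_nw_n\dim(\Vc_n\cap\Tc)-\theta\dim\Tc$. Comparison with the zero subspace gives the bound on $\dim\Tc$. For $\Tc'\supseteq\Tc$, the image of $\Vc_n$ meets $\Tc'/\Tc$ in dimension $\dim(\Vc_n\cap\Tc')-\dim(\Vc_n\cap\Tc)$. Identify the quotient with $\mathbb C^s$ and rename the images $\Vc_n$. Maximality gives
\begin{equation}\label{eq:stable}
\sum_nw_n\dim(\Vc_n\cap\Uc)\le\theta\dim\Uc\qquad\text{for every subspace }\Uc\subseteq\mathbb C^s .
\end{equation}
We may assume that $s\ge1$ and discard the zero spaces $\Vc_n$. Let the columns of $\mb B_n$ be a basis of $\Vc_n$. For positive definite $\mb G$, define
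\[
\Phi(\mb G)=\sum_nw_n\ln\det(\mb B_n^*\mb G\mb B_n)-\theta'\ln\det\mb G+\tr\mb G .
\]

We show that $\Phi$ attains its minimum. Write $\mb G=\mb U\operatorname{diag}(g_1,\dots,g_s)\mb U^*$ with $\mb U$ unitary and $g_1\le\dots\le g_s$. Call a tuple of sets $\mathcal I_n\subseteq[s]$ \emph{admissible} if $|\mathcal I_n|=\dim\Vc_n$ and $\sum_nw_n|\mathcal I_n\cap[i]|\le\theta i$ for all $i$. Let $\Uc_i$ be the span of the first $i$ columns of $\mb U$. By~\eqref{eq:stable}, the sets
\[
\mathcal I_n=\{i:\dim(\Vc_n\cap\Uc_i)>\dim(\Vc_n\cap\Uc_{i-1})\}
\]
are admissible. The minor of $\mb U^*\mb B_n$ on the rows $\mathcal I_n$ is nonzero, as one sees from its column echelon form. The unitary group is compact and there are finitely many tuples. Hence there is $\eta>0$ such that, for every $\mb U$, some admissible tuple has all these minors of modulus at least $\eta$.

For that tuple, the Cauchy--Binet formula gives $\det(\mb B_n^*\mb G\mb B_n)\ge\eta^2\prod_{i\in\mathcal I_n}g_i$. Put $A_i=\sum_nw_n|\mathcal I_n\cap[i]|-\theta'i$, so that $A_i\le-(\theta'-\theta)$ for $i\in[s]$. Summation by parts yields, for a constant $c_0$,
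\[
\Phi(\mb G)\ge c_0+g_s+A_s\ln g_s-\sum_{i<s}A_i\ln\frac{g_{i+1}}{g_i}
\ge c_0+g_s+A_s\ln g_s+(\theta'-\theta)\ln\frac{g_s}{g_1}.
\]
Here $A_s=\sum_nw_n\dim\Vc_n-\theta's$ is a negative constant. Thus $g_s$, $1/g_s$ and $g_s/g_1$ are bounded on every sublevel set of $\Phi$, and a minimizer exists.

At a minimizer the gradient vanishes:
\[
\sum_nw_n\mb B_n(\mb B_n^*\mb G\mb B_n)^{-1}\mb B_n^*-\theta'\mb G^{-1}+\mb I=\mb0 .
\]
Multiplying on both sides by $\mb G^{1/2}$ gives $\sum_nw_n\mb P_n=\theta'\mb I-\mb G\preceq\theta'\mb I$, where $\mb P_n$ is the orthogonal projector onto $\mb G^{1/2}\Vc_n$. So the inner product defined by $\mb G$ has the required property.
\end{proof}

\begin{lem}\label{lem:trace}
Let $\mb P_n$, $n\in\Cc$, and $\boldsymbol\Pi$ be orthogonal projectors. If the range of $\boldsymbol\Pi$ lies in the sum of the ranges of the $\mb P_n$, then
\[
\tr\boldsymbol\Pi\le2\sum_{n\in\Cc}\tr(\boldsymbol\Pi\mb P_n)+\sum_{n\ne n'\in\Cc}\tr(\mb P_n\mb P_{n'}).
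\]
\end{lem}

\begin{proof}
Let $\mb S=\sum_n\mb P_n$. Its range is the sum of the ranges of the $\mb P_n$; let $\mb P$ be the orthogonal projector onto it. Then $\mb P\preceq\mb P+\mb S^2=2\mb S+(\mb P-\mb S)^2$, and so
\[
\tr\boldsymbol\Pi=\tr(\boldsymbol\Pi\mb P)\le2\tr(\boldsymbol\Pi\mb S)+\tr\big((\mb P-\mb S)^2\big).
\]
Since $\tr\mb P\le\tr\mb S$, the last term is at most $\tr(\mb S^2)-\tr\mb S=\sum_{n\ne n'}\tr(\mb P_n\mb P_{n'})$.
\end{proof}

\subsection{A hard task}
We may assume that $u\ge1$. Partition $\Qc$ into $\Qc_1,\dots,\Qc_u$ by placing each dataset in a uniformly random class, independently. Set $\Sc_0=[\Ksf]$ and $d_0=|\Qc|$, and define
\[
y_{n,i}=\max\{0,\ |\Sc_n\cap\Qc_i|-2d_n/u\},\qquad0\le n\le\Nsf,\ i\in[u].
\]
A binomial variable $Z$ of mean $\mu>0$ satisfies $\max\{0,Z-2\mu\}\le(Z-\mu)^2/(4\mu)$, and the right-hand side has mean at most $1/4$. We can therefore fix a partition with
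\begin{equation}\label{eq:excess}
\sum_{n=0}^\Nsf\sum_{i=1}^uy_{n,i}\le\frac{(\Nsf+1)u}4\le\frac{|\Qc|}8 .
\end{equation}
Let $\mb F_0$ be the task whose column $k$ is $\mb e_i$ for $k\in\Qc_i$ and zero for $k\notin\Qc$. It asks for the sum of the messages in each class.

\begin{lem}\label{lem:hard}
If $\mb F_0$ has a $(p,q)$ scheme over $\mathbb C$ and $\gamma=r_\Qc p/q$, then $25\gamma^2/u+\lambda_\Qc\gamma\ge1/4$.
\end{lem}

\begin{proof}
By~\eqref{eq:span}, $|\Cc_k|p\ge q$ for each $k\in\Qc$, so $\gamma\ge1$. In this proof, sums over $n$ run over $[\Nsf]$. Apply Lemma~\ref{lem:position} with $w_n=d_n$, $\theta=4\gamma|\Qc|/u$ and $\theta'=5\gamma|\Qc|/u$, and put $\boldsymbol\Sigma=\sum_nd_n\mb P_n$. Since $\sum_nd_n\dim\Vc_n\le\gamma q|\Qc|$, we obtain
\begin{equation}\label{eq:sigma}
\dim\Tc\le\frac{uq}4,\qquad\boldsymbol\Sigma\preceq\frac{5\gamma|\Qc|}u\mb I,\qquad\tr\boldsymbol\Sigma\le\gamma q|\Qc| .
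\end{equation}
Let $\Rc_i=\mb e_i\otimes\mathbb C^q$, and let $\boldsymbol\Pi_i$ be the orthogonal projector onto its image in the quotient. The inclusions~\eqref{eq:span} pass to the quotient. Apply Lemma~\ref{lem:trace} to each $k\in\Qc$ and sum:
\begin{equation}\label{eq:three}
\sum_i|\Qc_i|\tr\boldsymbol\Pi_i\le2\sum_{n,i}|\Sc_n\cap\Qc_i|\tr(\boldsymbol\Pi_i\mb P_n)+\sum_{n\ne n'}d_{nn'}\tr(\mb P_n\mb P_{n'}).
\end{equation}

We bound the three sums in turn. We have $\tr\boldsymbol\Pi_i=q-\dim(\Rc_i\cap\Tc)$. The $\Rc_i$ are independent, so $\sum_i\dim(\Rc_i\cap\Tc)\le\dim\Tc$. Hence
\[
\sum_i|\Qc_i|\tr\boldsymbol\Pi_i\ge q|\Qc|-\frac{2|\Qc|}u\dim\Tc-q\sum_iy_{0,i}\ge\frac{q|\Qc|}2-q\sum_iy_{0,i}.
\]
Next, $0\le\tr(\boldsymbol\Pi_i\mb P_n)\le\tr\boldsymbol\Pi_i\le q$. By~\eqref{eq:sigma}, the first term on the right of~\eqref{eq:three} is at most
\[
\frac4u\sum_i\tr(\boldsymbol\Pi_i\boldsymbol\Sigma)+2q\sum_{n,i}y_{n,i}\le\frac{20\gamma}uq|\Qc|+2q\sum_{n,i}y_{n,i}.
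\]
Finally, apply~\eqref{eq:lambda} to the real part and to the imaginary part of each entry of the Hermitian matrices $\mb P_n$, and add the results. This gives
\[
\sum_{n\ne n'}d_{nn'}\tr(\mb P_n\mb P_{n'})\le\frac{\tr(\boldsymbol\Sigma^2)}{|\Qc|}+\lambda_\Qc\tr\boldsymbol\Sigma\le\Big(\frac{5\gamma^2}u+\lambda_\Qc\gamma\Big)q|\Qc| .
\]
Substitute these bounds into~\eqref{eq:three}, divide by $q|\Qc|$, and use~\eqref{eq:excess}:
\[
\frac12\le\frac{20\gamma+5\gamma^2}u+\lambda_\Qc\gamma+\frac14 .
\]
The lemma follows because $\gamma\le\gamma^2$.
\end{proof}

\subsection{From the hard task to generic tasks}
Fix $(p,q)$ with $p/q$ below the right-hand side of~\eqref{eq:converse}. For $\gamma=2r_\Qc p/q$ we have $25\gamma^2/u+\lambda_\Qc\gamma\le4/25+2/25<1/4$. By Lemma~\ref{lem:hard}, $\mb F_0$ has no complex $(2p,q)$ scheme.

Let $\mathcal F$ be the set of complex tasks that have a $(p,q)$ scheme. Running two schemes side by side shows that the sum of two tasks in $\mathcal F$ has a $(2p,q)$ scheme. Thus $\mathcal F$ and $\mb F_0-\mathcal F$ are disjoint. The set $\mathcal F$ is a projection of the variety~\eqref{eq:scheme}, so it is constructible by Chevalley's theorem. If it were Zariski dense, then $\mathcal F$ and $\mb F_0-\mathcal F$ would both contain nonempty Zariski open sets and would meet. Hence some nonzero polynomial in the entries of $\mb F$ vanishes on $\mathcal F$.

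By the Nullstellensatz, a power $\psi$ of this polynomial is a polynomial combination of the equations~\eqref{eq:scheme}. This identity is a homogeneous linear system, with integer coefficients, in the coefficients of $\psi$ and of the multipliers. It therefore has an integer solution with $\psi\ne0$. Over every field, each task with a $(p,q)$ scheme is a root of this integer polynomial. Its real roots have measure zero. For all large primes $\mathsf a$ it is nonzero modulo $\mathsf a$, and by the Schwartz--Zippel lemma it vanishes on at most a $\deg\psi/\mathsf a$ fraction of the tasks. This proves Theorem~\ref{thm:converse}. \hfill$\square$

\begin{rem}
There are countably many pairs $(p,q)$, so almost every real task obeys~\eqref{eq:converse} for all of them at once. Over $\mathbb R$ the bound also covers continuously differentiable encoders with values in $\mathbb R^p$ and arbitrary exact decoders. Take a point where the Jacobian $\mb J$ of the joint encoding map has maximal rank. By the constant rank theorem, the fiber through this point is locally a manifold with tangent space $\ker\mb J$. The output is constant on the fiber, so $\mb F\otimes\mb I_q=\mb D\mb J$ for some $\mb D$. This is a linear $(p,q)$ scheme.
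\end{rem}

\section{Proof of Theorem~\ref{thm:main}: Random Assignments}
We use the matrix Chernoff bound~\cite[Theorem~1.1]{tropp} in the following form. Let $\mb Y_k$ be independent random $\Nsf\times\Nsf$ matrices with $\mb0\preceq\mb Y_k\preceq R\mb I$ and $\sum_k\mathbb E\mb Y_k\preceq\mb I$, and let $0\le\delta\le1$. Then $\sum_k\mb Y_k\preceq(1+\delta)\mb I$ except with probability at most $\Nsf e^{-\delta^2/(3R)}$. (Deterministic summands may be added to make the mean equal to $\mb I$.)

Let $\delta=\sqrt{6\beta\Nsf\ln\Nsf/\Ksf}$. The range of $\Kc$ in~\eqref{eq:main} is given by $3\delta\le1/\sqrt{\Kc}$. We may assume that it is nonempty, so $\delta\le1/3$. Let $\Qc=[\Ksf]$, and let $\boldsymbol\xi_k$ be the indicator vector of $\Cc_k$. Each of the following events fails with probability at most $1/\Nsf$.
\begin{enumerate}
\item For all $\mb x\in\mathbb R^\Nsf$, $\sum_k\langle\boldsymbol\xi_k-\boldsymbol\pi,\mb x\rangle^2\le(1+\delta)\Ksf\sum_n\pi_nx_n^2$.

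Take $\mb Y_k=\mb z_k\mb z_k^*$ with $\mb z_k=\operatorname{diag}(\Ksf\boldsymbol\pi)^{-1/2}(\boldsymbol\xi_k-\boldsymbol\pi)$. By~\eqref{eq:spread}, $\sum_k\mathbb E\mb Y_k\preceq\mb I$ and $\|\mb z_k\|^2=(\sum_{n\in\Cc_k}\pi_n^{-1}-r)/\Ksf\le\beta\Nsf/\Ksf$. The failure probability is at most $\Nsf e^{-2\ln\Nsf}$.

\item For all $n$, $d_n\ge(1-\delta)\Ksf\pi_n$.

Since $\pi_n\ge2/(\beta\Nsf)$, the scalar Chernoff bound gives failure probability at most $e^{-\delta^2\Ksf\pi_n/2}\le\Nsf^{-6}$ for each $n$.

\item $\kappa_2\le3/\epsilon$.

Let $\ell=\lfloor3/\epsilon\rfloor+1$. The probability that some two workers share $\ell$ datasets is at most $\Nsf^2(\Ksf\beta^2r^2/\Nsf^2)^\ell\le\Nsf^{2-\epsilon\ell}$.
\end{enumerate}

Suppose that all three events hold. A sum of squared deviations is smallest about the empirical mean, so
\begin{align*}
\sum_{n\ne n'}d_{nn'}x_nx_{n'}+\sum_nd_nx_n^2-\frac1\Ksf\Big(\sum_nd_nx_n\Big)^2
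&=\sum_k\langle\boldsymbol\xi_k,\mb x\rangle^2-\frac1\Ksf\Big(\sum_k\langle\boldsymbol\xi_k,\mb x\rangle\Big)^2\\
&\le\sum_k\langle\boldsymbol\xi_k-\boldsymbol\pi,\mb x\rangle^2\le\frac{1+\delta}{1-\delta}\sum_nd_nx_n^2 .
\end{align*}
Thus $\lambda_\Qc\le2\delta/(1-\delta)\le3\delta\le1/\sqrt{\Kc}$. Also $r_\Qc=r$ and $u=\Kc$. Theorem~\ref{thm:converse} gives the lower bound in~\eqref{eq:main}. Theorem~\ref{thm:achievable} with $j=2$ gives the upper bound, since $15\sqrt3<26$. \hfill$\square$

\section{The Schemes for Structured Assignments}
\subsection{Proof of Theorem~\ref{thm:grid}}
Let $h_r=\Csf+\dots+\Csf^r$. We prove by induction on $r$ that there is an integer $q_r$ with the following property. For every $L$ and all linear maps $\phi_k:\FF^L\to\FF^{h_rL}$, the $r$-dimensional grid computes $q_r$ instances of $\sum_k\phi_k(W_k)$ linearly, with $\Csf Lq_r$ symbols per worker. For $r=1$, the only worker sends the sum.

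For $r\ge2$, let $\Bc$ be the set of lines in direction $r$. Regard each of the $\Msf$ hyperplanes on which the last coordinate is constant as a virtual worker, and let $\Ac$ be the set of these. Each dataset is determined by its line in $\Bc$ and its hyperplane in $\Ac$. Apply Lemma~\ref{lem:step} with $j=2$, $\kappa=1$ and $m=h_{r-1}+1$. The lines in $\Bc$ have load $h_r/m=\Csf$.

Put $L'=Lm^{|\Bc|}$. The transmission of a virtual worker has length $h_{r-1}L'$, and it is a linear function of messages of length $L'$ in its hyperplane. By induction, the lines inside this hyperplane can deliver $q_{r-1}$ instances of it at load $\Csf$. Every line outside $\Bc$ lies in exactly one such hyperplane, so $q_r=m^{|\Bc|}q_{r-1}$ works. Taking $L=1$ and padding the task with zero rows proves achievability.

For the converse, take a subgrid of side $v=r\Csf+1\le\Msf$. Its $v^r$ datasets have only $rv^{r-1}$ holders in total, and $v^r>\Csf rv^{r-1}$. The cut-set bound of Theorem~\ref{thm:old} gives $\Kc\le\Csf rv^{r-1}$. \hfill$\square$

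\subsection{Proof of Theorem~\ref{thm:complete}}
We use exterior algebra, as is done for regenerating codes in~\cite{dw}. Choose a subspace $\Uc\subseteq\ker\mb F$ of dimension $\Ksf-\Kc$. Identify the message space with $\bigwedge^{\Msf-1}\Uc$, which has dimension $q=\binom{\Ksf-\Kc}{\Msf-1}\ge1$. Let
\[
X=\sum_k\mb e_k\wedge W_k\in\textstyle\bigwedge^\Msf\FF^\Ksf .
\]
The coordinate of $X$ indexed by an $\Msf$-set $\Sc$ involves only the messages $W_k$ with $k\in\Sc$, so one worker can send it.

Let $\iota_i$ denote contraction with row $i$ of $\mb F$. This row vanishes on $\Uc$, so $\iota_iW_k=0$ and $\iota_iX=\sum_k\mb F(i,k)W_k$. Hence $X$ determines the output. Moreover, $X$ lies in the subspace $\FF^\Ksf\wedge\bigwedge^{\Msf-1}\Uc$, whose dimension is
\[
\binom{\Ksf-\Kc}\Msf+\Kc\binom{\Ksf-\Kc}{\Msf-1}=q\Big(\Kc-1+\frac{\Ksf-\Kc+1}\Msf\Big).
\]
A suitable set of this many coordinates determines $X$ linearly, and only these are sent.

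For the converse, let the master ask for $W'=(W_1,\dots,W_{\Kc-1})$ and $W_{\Kc}+\dots+W_\Ksf$. Let the messages be independent and uniform, and measure entropy in message lengths. Put $H_n=H(X_n\mid X_1,\dots,X_{n-1},W')$. Since $W'$ is decoded, the total cost is at least
\[
H(X_1,\dots,X_\Nsf)=\Kc-1+\sum_nH_n .
\]
For $k\ge\Kc$, the transmissions and the other messages determine $W_k$. Given the other messages, which include $W'$, the transmissions of the workers outside $\Cc_k$ are constant. The chain rule then gives $1\le\sum_{n\in\Cc_k}H_n$. Summing over $k\ge\Kc$ yields $\Ksf-\Kc+1\le\Msf\sum_nH_n$, so the total cost is at least~\eqref{eq:complete}. \hfill$\square$

\section{Conclusions}
For linear schemes over the reals or large prime fields, the optimal communication cost on the sparse random assignments of Theorem~\ref{thm:main} is $\Theta(\sqrt{\Kc}/r)$. Splitting the messages lowers the cost by a factor of order $\sqrt{\Kc}$. The expansion of the assignment prevents a larger gain, even where the cut-set bound would allow one.

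Several cases remain open. For random assignments with $\Ksf$ well above $\Nsf^2$, Theorem~\ref{thm:achievable} offers the exponents $1-1/j$, and we do not know in general whether they are optimal. Our bounds need not match when $\Ksf$ is much smaller than $\Kc\Nsf$. The spectral converse does not cover fixed positive characteristic, or nonlinear codes over finite fields such as those in~\cite{sun}. Stragglers and schemes with fewer pieces are also left for future work.

\begin{thebibliography}{99}
\bibitem{tandon} R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{Proc. ICML}, 2017.
\bibitem{wan} K. Wan, H. Sun, M. Ji, and G. Caire, ``Distributed linearly separable computation,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 2, 2022.
\bibitem{wantradeoff} K. Wan, H. Sun, M. Ji, and G. Caire, ``On the tradeoff between computation and communication costs for distributed linearly separable computation,'' \emph{IEEE Trans. Commun.}, vol. 69, no. 11, 2021.
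\bibitem{huang} W. Huang, K. Wan, H. Sun, M. Ji, R. C. Qiu, and G. Caire, ``Fundamental limits of distributed linearly separable computation under cyclic assignment,'' arXiv:2305.05143, 2023.
\bibitem{nam} K. K. K. Namboodiri, E. Peter, D. Malak, and P. Elia, ``Fundamental limits of distributed computing for linearly separable functions,'' arXiv:2509.23447, 2025.
\bibitem{jahani} T. Jahani-Nezhad and M. A. Maddah-Ali, ``Optimal communication-computation trade-off in heterogeneous gradient coding,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 2, no. 3, 2021.
\bibitem{zhang} Z. Zhang, K. Wan, M. Cheng, S. Shao, and G. Caire, ``Distributed linearly separable computation with arbitrary heterogeneous data assignment,'' arXiv:2601.10177, 2026.
\bibitem{xuge} M. Xu and G. Ge, ``Linear network codes for vector-linear network function computation over three-layer networks,'' arXiv:2608.01566, 2026.
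\bibitem{sun} H. Sun, ``Capacity of generic symmetric distributed linear computation: The geometry of relations,'' arXiv:2611.09636, 2026.
\bibitem{mn} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
\bibitem{slfr} K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, ``On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, no. 6, 2021.
\bibitem{pda} Q. Yan, M. Cheng, X. Tang, and Q. Chen, ``On the placement delivery array design for centralized coded caching scheme,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 9, 2017.
\bibitem{mkr} P. N. Muralidhar, D. Katyal, and B. S. Rajan, ``Maddah-Ali-Niesen scheme for multi-access coded caching,'' in \emph{Proc. IEEE ITW}, 2021.
\bibitem{yao} Y. Yao and S. A. Jafar, ``On the generic capacity of $K$-user symmetric linear computation broadcast,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.
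\bibitem{cai} X. Cai, L. Guo, R. W. Yeung, and R. Zhang, ``Cache-aided linear computation for distributed sources,'' arXiv:2610.20323, 2026.
\bibitem{aa} B. Applebaum and B. Arkis, ``On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate,'' in \emph{Proc. TCC}, 2018.
\bibitem{barthe} F. Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol. 134, 1998.
\bibitem{forster} J. Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 65, no. 4, 2002.
\bibitem{bcct} J. Bennett, A. Carbery, M. Christ, and T. Tao, ``The Brascamp--Lieb inequalities: Finiteness, structure and extremals,'' \emph{Geom. Funct. Anal.}, vol. 17, 2008.
\bibitem{dvirhu} Z. Dvir and G. Hu, ``Sylvester--Gallai for arrangements of subspaces,'' arXiv:1412.0795, 2014.
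\bibitem{dgos} Z. Dvir, A. Garg, R. Oliveira, and J. Solymosi, ``Rank bounds for design matrices with block entries and geometric applications,'' arXiv:1610.08923, 2016.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, no. 4, 2012.
\bibitem{dw} I. Duursma and H.-P. Wang, ``Multilinear algebra for minimum storage regenerating codes,'' arXiv preprint, 2020.
\end{thebibliography}
\end{document}
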